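# A short proof of the error bound for low-rank heavy ball training, and its range of validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods can train a neural network while keeping both weights and optimizer state in low-rank form. For their low-rank heavy ball method, Schotthöfer, Klein and Kusch state an error bound whose constants do not depend on small singular values. We prove the bound, with explicit constants, from one nearest-point inequality and one application of Grönwall's lemma. The proof covers the full-rank momentum flow. It also covers the projected flow when its momentum is nearly tangential, a property that the original proof uses without assuming it. Without this property the printed theorem is false, as a $3\times3$ example shows. We prove that its conclusion still holds, with the same constants doubled, under an explicit smallness condition.

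## 1 Introduction

Low-rank factorization reduces the memory needed to train large networks. Dynamical low-rank training [2] moves the factorized weights along the manifold of low-rank matrices, following Koch and Lubich [3]. This manifold is strongly curved where a singular value is small, so useful error bounds must be *robust*: their constants must not depend on singular values.

For first-order matrix differential equations, robust bounds go back to Kieri, Lubich and Walach [4]. Ceruti, Kusch and Lubich [5] proved one for the integrator with augmented bases, by estimating a local error and propagating it with the exact flow. Another line of work treats low-rank schemes as perturbations of standard time-stepping methods [6, 7]. Closest to our argument, Nobile and Riffaud [8, Proposition 3] observe that projection onto the augmented bases approximates the vector field at least as well as projection onto the tangent space.

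Schotthöfer, Klein and Kusch [1] extend basis augmentation to momentum methods. Their main result, [1, Theorem 3], is a robust bound for a low-rank heavy ball method, and theirs is the only proof of it that we know. It uses Taylor expansions to estimate in turn the range of the exact momentum, the range and co-range of the exact weights, and the coefficient matrix. It then appeals to stability of the exact flow.

We replace these steps by the observation of Nobile and Riffaud, which we reprove in three lines, and a telescoping sum. The exact solution is never projected onto the computed bases or restarted from an iterate.

**The theorem cannot be proved exactly as printed.** One obstacle is a missing factor of the learning rate in the damping, which is easily corrected. The other is substantial: the algorithm can step across a rank-deficient matrix that the projected flow does not cross. We prove three statements.

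- Theorem 1 gives the bound, with no step-size restriction, for the full-rank flow and for the projected flow with nearly tangential momentum. This includes the situation treated by the proof in [1], and the comparison with full-rank training drawn in [1, Section 3].
- Theorem 2 gives the bound for the projected flow with no assumption on its momentum, provided the bound lies below a threshold computed from the iterates.
- Theorem 3 shows that this proviso cannot be dropped.

Section 2 introduces the two flows. Section 3 gives the algorithm, the hypotheses and the constants. The theorems and their complete proofs are in Appendix A.

## 2 Momentum flows for low-rank training

As in [1], we consider one layer, with weights $W\in\mathbb R^{m\times n}$, loss $\mathcal L$ and gradient $G=\nabla\mathcal L$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. With momentum $M$ (denoted $\mathcal V$ in [1]) and damping $\gamma\ge0$, the *full-rank flow* is

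$$\dot W=M,\qquad \dot M=-\gamma M-G(W).\tag{1}$$

Let $\mathcal M_r$ be the manifold of rank-$r$ matrices. Write $W\in\mathcal M_r$ as $USV^\top$, where $U,V$ have orthonormal columns and $S$ is invertible. The orthogonal projector onto the tangent space at $W$ is

$$P(W)Z=Z-(I-UU^\top)Z(I-VV^\top).\tag{2}$$

The *projected flow* of [1] is

$$\dot W=P(W)M,\qquad \dot M=-\gamma M-P(W)G(W).\tag{3}$$

A solution of (3) is understood to satisfy $W(t)\in\mathcal M_r$ throughout the time interval considered.

The theorem in [1] is stated for (3). Its proof uses $W(t_1)=W(t_0)+\int_{t_0}^{t_1}M(s)\,ds$, that is, $P(W)M=M$. This does not follow from (3), because $M$ accumulates gradients from earlier tangent spaces.

## 3 The low-rank heavy ball method

The method stores weights and momentum in common orthonormal bases,

$$W_k=U_kS_kV_k^\top,\qquad M_k=U_kR_kV_k^\top,$$

with $S_k$ invertible. The rank may vary with $k$. Let $\lambda>0$ be the learning rate, and put $t_k=k\lambda$, $T=N\lambda$ and $G_k=G(W_k)$.

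> **Algorithm 1** (one step of [1, Algorithm 1]).
>
> 1. *Augment.* Choose an orthonormal $\widehat U$ whose range contains the columns of $U_k$ and $\nabla_U\mathcal L=G_kV_kS_k^\top$. Choose $\widehat V$ likewise for $V_k$ and $\nabla_V\mathcal L=G_k^\top U_kS_k$.
> 2. *Update.* Compute
> $$\widehat R=\widehat U^\top\big((1-\lambda\gamma)M_k-\lambda G_k\big)\widehat V,\qquad \widehat S=\widehat U^\top W_k\widehat V+\lambda\widehat R.$$
> These represent $\widehat M_{k+1}=\widehat U\widehat R\widehat V^\top$ and $\widehat W_{k+1}=\widehat U\widehat S\widehat V^\top$.
> 3. *Truncate.* Let $U_{k+1}S_{k+1}V_{k+1}^\top$ be a truncated singular value decomposition of $\widehat W_{k+1}$, and set $R_{k+1}=U_{k+1}^\top\widehat M_{k+1}V_{k+1}$.

The algorithm in [1] prints $1-\gamma$ in step 2, whereas [1, Eq. (3)] has $1-\lambda\gamma$. Only the latter is consistent with the flows. To see this, take scalars with $\mathcal L=0$, $W_0=M_0=1$ and $0<\gamma<1$. The factor $1-\gamma$ gives $W_N\le1+\lambda/\gamma$, while $W(T)=1+(1-e^{-\gamma T})/\gamma$. The correction only rescales a parameter of the algorithm.

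### Hypotheses and constants

We use the hypotheses of [1, Theorem 3].

- **(H1)** The gradient satisfies $\|G\|\le B$, where $B>0$, and has Lipschitz constant $\ell$.
- **(H2)** We have $\|(I-P(Z))G(Z)\|\le\varepsilon$ at every iterate $Z=W_k$. When (3) is considered, this also holds at every $Z=W(t)$.
- **(H3)** The truncation errors satisfy $\|W_{k+1}-\widehat W_{k+1}\|\le\vartheta$ and $\|M_{k+1}-\widehat M_{k+1}\|\le\widehat\vartheta$.

In [1], (H2) is imposed on a neighborhood of the iterates and is then applied along the flow. We return to this after Theorem 2.

Define

$$K=\max\{\ell,1+\gamma\},\qquad \mu=e^{\gamma T}(\|M_0\|+TB),\qquad D=(1+\gamma)\mu+B,$$

and

$$\delta=3T\varepsilon+(1+T)D\lambda+T\frac{\vartheta}{\lambda}+T\frac{\widehat\vartheta}{\lambda},\qquad \Delta=e^{KT}\delta.\tag{4}$$

Thus $\Delta$ has the form $c_1\varepsilon+c_2\lambda+c_3\vartheta/\lambda+c_4\widehat\vartheta/\lambda$ asserted in [1]. All four constants depend only on $B,\ell,\gamma,T$ and $\|M_0\|$.

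Theorem 1 bounds the error by $\Delta$. The reason is that Algorithm 1 is the explicit Euler method for (1), up to a small defect in each step. The vector field of (1) contains no projector, so its Lipschitz constant involves no singular values.

## 4 Conclusion

The robustness of the low-rank heavy ball method follows from the classical convergence argument for Euler's method. Under (H1)–(H3), the iterates follow the full-rank flow however small their singular values are. They follow the projected flow if its momentum is nearly tangential, or if $\Delta$ is below an explicit threshold. Otherwise the projected flow can move a distance of order one away from both the algorithm and full-rank training.

## A Numerical analysis

All flows start from $(W_0,M_0)$ and are considered on $[0,T]$.

**Theorem 1 (Robust error bound).** *Assume (H1)–(H3). Let $(W,M)$ be the solution of (1), or a solution of (3) with $\|(I-P(W))M\|\le\varepsilon$. Then*

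$$\|W(t_k)-W_k\|+\|M(t_k)-M_k\|\le\Delta\qquad(0\le k\le N).$$

*Proof.* Give pairs $y=(W,M)$ the norm $|y|=\|W\|+\|M\|$, and put $y_k=(W_k,M_k)$. The vector field $F(y)=(M,-\gamma M-G(W))$ is $K$-Lipschitz. In both cases of the theorem, $|\dot y-F(y)|\le2\varepsilon$.

*One step.* Since $S_k$ is invertible, the range of $\widehat U$ contains the columns of $U_k$ and $G_kV_k$, and that of $\widehat V$ contains those of $V_k$ and $G_k^\top U_k$. The orthogonal projector $\Pi Z=\widehat U\widehat U^\top Z\widehat V\widehat V^\top$ therefore fixes $W_k$, $M_k$ and

$$P(W_k)G_k=U_k(G_k^\top U_k)^\top+(G_kV_k)V_k^\top-U_k(U_k^\top G_kV_k)V_k^\top.$$

As $\Pi G_k$ is the point of the range of $\Pi$ nearest to $G_k$, (H2) gives $\|G_k-\Pi G_k\|\le\varepsilon$. Step 2 of the algorithm reads

$$\widehat M_{k+1}=M_k-\lambda(\gamma M_k+\Pi G_k),\qquad \widehat W_{k+1}=W_k+\lambda M_k-\lambda^2(\gamma M_k+\Pi G_k).$$

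Truncation projects the momentum orthogonally, so $\|M_{k+1}\|\le(1+\lambda\gamma)\|M_k\|+\lambda B$, and hence $\|M_k\|\le\mu$. With (H3) we obtain

$$y_{k+1}=y_k+\lambda F(y_k)+d_k,\qquad |d_k|\le\lambda\varepsilon+\lambda^2D+\vartheta+\widehat\vartheta.\tag{5}$$

*Summation.* Along either flow, $\|\dot M\|\le\gamma\|M\|+B$. Thus $\|M\|\le\mu$ and $|\dot y|\le D$. For $t\in[0,T]$, let $k=\lfloor t/\lambda\rfloor$ and $E(t)=|y(t)-y_k|$. Then

$$|\dot y(t)-F(y_k)|\le2\varepsilon+KE(t).\tag{6}$$

Summing (5) gives

$$y(t)-y_k=y(t)-y(t_k)+\sum_{j<k}\left(\int_{t_j}^{t_{j+1}}\big(\dot y(s)-F(y_j)\big)\,ds-d_j\right).\tag{7}$$

Here $|y(t)-y(t_k)|\le\lambda D$. By (4)–(6), it follows that $E(t)\le\delta+K\int_0^tE(s)\,ds$. Grönwall's lemma gives $E(t)\le e^{KT}\delta=\Delta$. ∎

For a general solution of (3), only (6) has to change. Put

$$\kappa_k=\|S_k^{-1}R_kS_k^{-1}\|_2,\qquad \Lambda=\lambda\sum_{k<N}\kappa_k.$$

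**Theorem 2 (Error bound for the projected flow).** *Assume (H1)–(H3), and let $(W,M)$ solve (3). If $\Lambda\Delta\le\frac12$, then*

$$\|W(t_k)-W_k\|+\|M(t_k)-M_k\|\le2\Delta\qquad(0\le k\le N).$$

*Proof.* Since weights and momentum share their bases, $M_k=W_kC_kW_k$ with $C_k=V_kS_k^{-1}R_kS_k^{-1}U_k^\top$. For $W=USV^\top$ we have $(I-UU^\top)W=0$ and $W(I-VV^\top)=0$. Hence (2) gives

$$(I-P(W))M_k=(I-UU^\top)(W_k-W)\,C_k\,(W_k-W)(I-VV^\top),\tag{8}$$

whose norm is at most $\kappa_k\|W-W_k\|^2$. Because $\dot W-M_k=P(W)(M-M_k)-(I-P(W))M_k$, inequality (6) holds with the extra term $\kappa(t)E(t)^2$, where $\kappa(t)=\kappa_{\lfloor t/\lambda\rfloor}$. Now (5) and (7) yield

$$E(t)\le f(t):=\delta+\int_0^t(KE+\kappa E^2)\,ds.$$

Almost everywhere, $\dot f\le Kf+\kappa f^2$, so $\frac{d}{dt}(e^{Kt}/f)\ge-\kappa e^{KT}$. Integrating,

$$\frac{e^{Kt}}{f(t)}\ge\frac1\delta-e^{KT}\Lambda=\frac{1-\Lambda\Delta}{\delta}\ge\frac1{2\delta}.$$

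Thus $E(t)\le2\Delta$. ∎

The estimate drawn from (8) is a variant of the known quadratic bound on the normal component of one low-rank matrix at another [3, 9], which is the case $M_k=W_k$. The last step is the usual nonlinear Grönwall argument.

Singular values enter Theorem 2 only through the threshold. If all singular values of all $S_k$ are at least $\sigma$, then $\Delta\le\sigma^2/(2T\mu)$ suffices.

The threshold can also be traded for a larger constant. Subtracting $W$ from only the left factor of $W_kC_kW_k$ bounds the left side of (8) by $\|S_k^{-1}R_k\|_2\|W-W_k\|$. Grönwall's lemma then gives, under (H1)–(H3) alone,

$$E(t)\le\Delta\exp\Big(\lambda\sum_{k<N}\|S_k^{-1}R_k\|_2\Big).$$

Finally, suppose (H2) is known only at the iterates and at points of $\mathcal M_r$ within distance $\varrho$ of them. Theorems 1 and 2 remain valid if $2\Delta<\varrho$. Indeed, their proofs give $E(t)\le2\Delta$ up to the first time at which $W(t)$ has distance $\varrho$ from the iterates, so there is no such time.

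**Theorem 3 (Failure of the unrestricted bound).** *Fix $\gamma\ge0$ and $T=1$. For all large $N$, with $\lambda=1/N$, and every $\varepsilon\in(0,\lambda]$, there are a smooth loss on $\mathbb R^{3\times3}$ and initial data, bounded independently of $N$ and $\varepsilon$, with the following properties.*

1. *All iterates have rank two, and the solution of (3) exists in $\mathcal M_2$ on $[0,1]$.*
2. *(H1) holds with $B=\ell=1$, the inequality in (H2) holds strictly at every matrix, and (H3) holds with $\vartheta=\widehat\vartheta=0$.*
3. *We have $\|W(1)-W_N\|\ge1$, although $\Delta=O(\lambda)$ and $\Lambda\Delta=O(1)$.*

*Proof.* We make one eigenvalue of the iterates change sign while the projected flow remains positive semidefinite.

*Construction.* Put

$$v=3\Big/\int_0^1e^{-\gamma s}\,ds,\qquad c=\tfrac12ve^{-\gamma},\qquad \tau_k=v\lambda\sum_{j=1}^k(1-\lambda\gamma)^j.$$

For large $N$, the increments of $\tau_0,\dots,\tau_N$ lie in $[c\lambda,v\lambda]$, and $\tau_N\to3$ as $N\to\infty$. Let $a$ be the midpoint of the interval $[\tau_j,\tau_{j+1})$ that contains $1$, so that $a\to1$. Let $\psi$ be smooth, positive on $(1,1+\tau_1)$ and zero elsewhere. Define

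$$W_0=\operatorname{diag}(1,a,0),\qquad M_0=\operatorname{diag}(v,-v,0),$$

$$\mathcal L(Z)=-\eta\,\psi(Z_{11})\arctan(Z_{23}+Z_{32}).$$

Choose $\eta>0$ so small that $G$ is $1$-Lipschitz and $\|G\|<\min\{\varepsilon,c\}$ everywhere. This gives (H1) and (H2).

*The iterates.* The gradient vanishes unless $1<Z_{11}<1+\tau_1$. By induction, $G_k=0$ and

$$W_k=\operatorname{diag}(1+\tau_k,\;a-\tau_k,\;0),\qquad M_k=(1-\lambda\gamma)^kM_0.$$

Since $a\ne\tau_k$, truncation to rank two changes neither matrix. Hence $\vartheta=\widehat\vartheta=0$ and $\Delta=O(\lambda)$.

Moreover, $\kappa_k\le v\big(1+(a-\tau_k)^{-2}\big)$. On each side of $a$, the successive distances $|a-\tau_k|$ are at least $(i+\frac12)c\lambda$ for $i=0,1,\dots$. Summing gives $\Lambda=O(1/\lambda)$.

*The flow.* Write $-G=\operatorname{diag}(\beta,\alpha J)$, where

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \alpha=\frac{\eta\,\psi(Z_{11})}{1+(Z_{23}+Z_{32})^2}\ge0,\qquad |\beta|<c.$$

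We seek a solution of the form

$$W=\operatorname{diag}(w,\rho uu^\top),\qquad M=\operatorname{diag}(p,A),$$

with $w,\rho>0$, a unit vector $u\in\mathbb R^2$ and a symmetric matrix $A$. Let $x=\rho u$ and $q=(-u_2,u_1)^\top$. By (2),

$$P(W)\operatorname{diag}(z,Y)=\operatorname{diag}\big(z,\;Y-(q^\top Yq)qq^\top\big).$$

If $\dot x=Au$, then $\dot\rho=u^\top Au$ and $\rho\dot u=qq^\top Au$, so $\frac{d}{dt}(\rho uu^\top)=A-(q^\top Aq)qq^\top$. Consequently (3) is satisfied whenever

$$\dot w=p,\qquad \dot p=-\gamma p+\beta,\qquad \dot x=Au,\qquad \dot A=-\gamma A+\alpha(J+2u_1u_2qq^\top).\tag{9}$$

The initial values are $w=1$, $p=v$, $x=(a,0)^\top$ and $A=\operatorname{diag}(-v,0)$. System (9) is smooth for $x\ne0$, and its solutions are bounded on bounded time intervals. For $t\le1$ we have $p\ge ve^{-\gamma}-c>0$. Thus $w$ increases, and $\alpha>0$ for small $t>0$.

It remains to keep $x$ away from zero. From (9),

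$$\dot x_1=A_{11}u_1+A_{12}u_2,\qquad \dot A_{12}=-\gamma A_{12}+\alpha(1-2u_1^2u_2^2),$$

$$\dot x_2=A_{12}u_1+A_{22}u_2,\qquad \dot A_{22}=-\gamma A_{22}+2\alpha u_1^3u_2,$$

where $1-2u_1^2u_2^2\ge\frac12$. Each of $x_1,x_2,A_{12},A_{22}$ has nonnegative derivative whenever it vanishes and the other three are nonnegative. For a locally Lipschitz system, this is the standard (Nagumo) criterion for all four to remain nonnegative.

It follows that $\dot x_2\ge0$. For small $t>0$ we have $A_{12}>0$ and $u_1>0$, so $\dot x_2>0$ there. Therefore $x$ stays away from zero and the solution exists on $[0,1]$. It is the unique solution of (3), because $P$ is smooth on $\mathcal M_2$.

Finally, $W(1)_{22}=\rho u_1^2\ge0$, whereas $(W_N)_{22}=a-\tau_N\to-2$. ∎

Hence no constants depending only on $B,\ell,\gamma,T$ and the size of the initial data make [1, Theorem 3] true for every solution of (3). Since $\vartheta=\widehat\vartheta=0$, this remains so even if $c_3$ and $c_4$ may depend on singular values. For $\gamma=0$ the two damping conventions coincide, so the failure is separate from the correction in Section 3. The example also shows that the number $\frac12$ in Theorem 2 cannot be replaced by an arbitrarily large constant, whatever constant multiple of $\Delta$ is allowed in the conclusion.
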